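# ON THE GLOBAL MINIMIZATION OF A TIKHONOV FUNCTIONAL WITH A NONLINEAR OPERATOR AND A NON-CONVEX SPARSITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a Tikhonov functional with a nonlinear operator and an $\ell_p$-penalty, $0<p<1$. Ramlau and Zarzer showed that surrogate functionals, applied after a transformation, yield a critical point. We combine their iteration with a deterministic branching rule. For weakly closed operators on $\ell_2$ whose derivative is Lipschitz on bounded sets, the resulting method converges to a global minimizer. Under conditions on the nonlinearity, imposed on an explicit ball, we bound the number of steps independently of the dimension. If the tangential cone condition holds with constant $0<\eta<1$, the minimal value is reached up to the factor $1/(1-\eta^2)$. No deterministic method with finitely many evaluations of the operator and its derivative can guarantee a smaller factor. If the derivative satisfies a Hilbert–Schmidt bound, a weaker cone condition suffices to reach every factor $1+\varepsilon$. The bounds are in general exponential in a scale-invariant size of the data, and quasi-polynomial for uniformly exponentially decaying singular values.

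**Key words.** sparsity, surrogate functional, nonlinear inverse problem, global minimization, tangential cone condition

**AMS subject classifications.** 65J15, 65J20, 47J06, 90C26

## 1. Introduction.

We are concerned with a nonlinear ill-posed equation $\mathcal F(u)=y$ whose right-hand side is known only through an approximation $y^\delta$. Throughout, $Y$ is a real Hilbert space and

$$\mathcal F:\ell_2\to Y\ \text{ is Fréchet differentiable, and }\mathcal F'\text{ is Lipschitz on bounded sets.}\tag{1.1}$$

Sparse approximate solutions are obtained by minimizing

$$J(u)=f(u)+\alpha R(u),\qquad f(u)=\|\mathcal F(u)-y^\delta\|^2,\qquad R(u)=\sum_k|u_k|^p,\tag{1.2}$$

where $\alpha>0$ and $0<p<1$. The regularization theory for (1.2) in [9, 20] concerns global minimizers. These are difficult to compute. Both terms of $J$ may be non-convex, and the origin is a local minimizer for all data.

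Ramlau and Zarzer [18] substitute $u=\mathcal N_{p,q}(x)=\{\operatorname{sgn}(x_k)|x_k|^{q/p}\}_k$, with $1<q\le2$, and apply the surrogate functional method of [7, 17] in the variable $x$. Their main result [18, Theorem 5.1] gives convergence to a critical point of the transformed functional. Besides a Lipschitz derivative and weak closedness, it requires that $2p<q$ and that $\mathcal F$ and $\mathcal F'(\cdot)^*z$ turn weak into strong convergence. Whether the limit is a global minimizer remains undecided.

Further convergence results are available for other descent methods. Iterative thresholding in infinite dimensions is analyzed in [3]. For linear operators, [11] proves convergence of the whole sequence, with a linear rate if the limit is a local minimizer. In finite dimensions, convergence to critical points follows from the Kurdyka–Łojasiewicz inequality [1, 4], and damped reweighting avoids strict saddle points [2]. Global minimizers for nonlinear operators are obtained by the TIGRA method under a source condition with a smallness requirement; see [18, Section 6] and, for $p>1$, [19]. In general the problem is strongly NP-hard, even for matrices [5].

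In this paper we run the iteration of [18] on a growing tree of boxes. For weakly closed $\mathcal F$ satisfying (1.1), we obtain convergence in $\ell_p$ to a *global* minimizer. Neither $2p<q$ nor the two weak-to-strong continuity assumptions are needed.

Global convergence alone could also be achieved by an exhaustive search. The essential question is whether the effort can be bounded although the support may lie anywhere in $\mathbb N$. We assume $f(0)>0$, since otherwise $0$ is a minimizer. Let $B\subset\ell_2$ be the closed ball of radius $2(f(0)/\alpha)^{1/p}$ about $0$. Choose $M>0$ such that, on $B$, we have $\|\mathcal F'\|\le M$ and $\nabla f$ is Lipschitz with constant $2M^2$. We measure the size of the problem by

$$E=f(0)\,M^{2p/(2-p)}\,\alpha^{-2/(2-p)}.\tag{1.3}$$

We consider two classes of operators. The first is defined by the tangential cone condition of [10],

$$\|\mathcal F(w)-\mathcal F(u)-\mathcal F'(u)(w-u)\|\le\eta\|\mathcal F(w)-\mathcal F(u)\|,\qquad u,w\in B,\tag{1.4}$$

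with $0<\eta<1$. For this class we show that after $(2+E)^{cE}$ steps the best iterate $u^n$ satisfies

$$J(u^n)\le\frac{f(w)}{1-\eta^2}+\alpha R(w)\qquad\text{for all }w\in\ell_p,$$

and that the factor $1/(1-\eta^2)$ is optimal among deterministic methods that evaluate $\mathcal F$ and $\mathcal F'$.

The second class is defined, with arbitrary constants $K,H\ge1$, by

$$\|\mathcal F(w)-\mathcal F(u)\|\le K\|\mathcal F'(u)(w-u)\|,\qquad u,w\in B,\tag{1.5}$$

$$\|\mathcal F'(u)\|_{HS}\le HM,\qquad u\in B.\tag{1.6}$$

Condition (1.4) implies (1.5) with $K=1/(1-\eta)$. The second class also contains all operators $\Phi\circ A$ satisfying (1.1) for which $A$ is Hilbert–Schmidt and $a\|h\|\le\|\Phi'(\cdot)h\|\le b\|h\|$ with $a>0$; here $K=b/a$. For this class we reach the global minimum up to any factor $1+\varepsilon$. If a minimizer has $s$ nonzero entries, the effort is of order $\varepsilon^{-s/2}$ up to logarithms, and this exponent is optimal in the same sense.

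No source condition, injectivity, or restriction on the noise level is used. We know of no earlier bounds of this kind for nonlinear operators and $p<1$. On the other hand, the cone conditions are required on all of $B$, all counts refer to exact arithmetic, and we make no claim about practical performance.

Several ingredients are borrowed. Tree searches guided by the residual appear in multipath matching pursuit [13]. Weighting indices by squared norms is the idea of adaptive sampling [8], and sharing the work in proportion to weights goes back to Levin [14].

Section 2 collects properties of minimizers, and Section 3 describes the algorithm. The branching weights are estimated in Section 4. Section 5 contains the main theorem, and Section 6 the lower bounds. Norms without a subscript are Hilbert space or operator norms, $e_k$ is the $k$th unit sequence, and $c$ denotes positive constants that may change from line to line.

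## 2. A scaling of the Tikhonov functional.

Put $\lambda=(\alpha/M^2)^{1/(2-p)}$. Replace $\mathcal F$ by $\mathcal F(\lambda\,\cdot)/(M\lambda)$ and $y^\delta$ by $y^\delta/(M\lambda)$. Since $\alpha\lambda^p=M^2\lambda^2$, the functional $J(\lambda\,\cdot)/(M\lambda)^2$ is again of the form (1.2), now with

$$\alpha=M=1,\qquad f(0)=E,\qquad B=\{u:\|u\|\le2E^{1/p}\}.$$

The constants $\eta,K,H$ are unchanged. We use this scaling in the algorithm and in the proofs of Sections 2–5. For $u,w\in B$ we then have

$$\|\nabla f(u)\|^2\le4f(u),\qquad f(w)\le f(u)+\langle\nabla f(u),w-u\rangle+\|w-u\|^2.\tag{2.1}$$

For $\tau\ge1$ we write

$$J_\tau=\tau f+\alpha R,\qquad\theta=\big((1-p)/\tau\big)^{1/(2-p)}<1.$$

Lower bounds on the nonzero entries of minimizers are well known [3, 6]. We need the following version.

**LEMMA 2.1.** *Let $w\ne0$ minimize $J_\tau$ over $\ell_2$ or over $\operatorname{span}\{e_1,\dots,e_N\}$, and let $J_\tau(w)\le E$. Let $S$ be its support and $s=|S|$. Then*

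$$|w_k|\ge\theta\quad(k\in S),\qquad s\le\theta^{-p}E,\qquad p^2\sum_{k\in S}|w_k|^{2p-2}\le4\tau^2f(w).\tag{2.2}$$

*If $w'\in B$ has the same support and signs as $w$, then*

$$J_\tau(w')\le J_\tau(w)+\tau\|w'-w\|^2.\tag{2.3}$$

*Proof.* We have $\|w\|\le R(w)^{1/p}\le E^{1/p}$. For $k\in S$, minimality gives

$$\tau\,\partial_kf(w)=-p|w_k|^{p-1}\operatorname{sgn}(w_k).\tag{2.4}$$

Hence, by (2.1),

$$0\le J_\tau(w-w_ke_k)-J_\tau(w)\le\tau w_k^2-(1-p)|w_k|^p.$$

This proves the first assertion of (2.2). The second follows from $R(w)\le E$, and the third from (2.4) and (2.1). For (2.3), estimate $f(w')$ by (2.1) and each concave term $|w_k'|^p$ by its tangent at $w_k$. The linear terms cancel by (2.4). □

The next lemma is the usual compactness argument for $\ell_p$-penalties; compare [9].

**LEMMA 2.2.** *If $\mathcal F$ is weakly sequentially closed, then every minimizing sequence of $J$ has a subsequence that converges in $\ell_p$ to a global minimizer.*

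*Proof.* A minimizing sequence $v^n$ is bounded in $\ell_2$, and $\mathcal F(v^n)$ is bounded by (1.1). Along a subsequence, $v^n\rightharpoonup v$ and $\mathcal F(v^n)\rightharpoonup\mathcal F(v)$. Thus $f(v)\le\liminf f(v^n)$, and Fatou's lemma gives $R(v)\le\liminf R(v^n)$. It follows that $v$ is a minimizer and that $R(v^n)\to R(v)$. Fatou's lemma applied to $|v^n_k|^p+|v_k|^p-|v_k^n-v_k|^p\ge0$ now yields $R(v^n-v)\to0$. □

## 3. Surrogate functionals on a tree of boxes.

We first specify the sets on which the surrogate iteration is run.

**DEFINITION 3.1.** *For integers $j\in\mathbb Z$ and $l\ge0$, divide each of the two intervals $\pm[2^j,2^{j+1}]$ into $2^l$ closed intervals of equal length. Each resulting interval $I$ is called dyadic of level $l$ and has the weight*

$$\pi(I)=\frac{2^{-|j|-l}}{6(l+1)(l+2)}.$$

*A box with finite support $T\subset\mathbb N$ is a set*

$$Q=\{u:\ u_k\in I_k\text{ for }k\in T,\ \ u_k=0\text{ for }k\notin T\}$$

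*with dyadic intervals $I_k$.*

The weights $\pi(I)$ sum to one.

Let $\mathcal G=\mathcal F\circ\mathcal N_{p,q}$. The set $\tilde Q=\mathcal N_{p,q}^{-1}(Q)$ is a compact rectangle in $\mathbb R^T$ on which no coordinate vanishes. Therefore the restriction of $\mathcal G$ to $\tilde Q$ has a Lipschitz derivative, whether or not $2p<q$. Choose

$$C_Q>\max\Big\{\sup_{\tilde Q}\|\mathcal G'\|^2,\ \operatorname{Lip}_{\tilde Q}(\mathcal G')\,\sup_{\tilde Q}\|\mathcal G-y^\delta\|\Big\}.$$

A *surrogate step* on $Q$ maps $u=\mathcal N_{p,q}(x)\in Q$ to $u^+=\mathcal N_{p,q}(x^+)$, where $x^+$ minimizes

$$\|\mathcal G(z)-y^\delta\|^2+\|z\|_q^q+C_Q\|z-x\|^2-\|\mathcal G(z)-\mathcal G(x)\|^2,\qquad z\in\tilde Q.\tag{3.1}$$

This is the step [18, (5.1)–(5.2)] with domain $\tilde Q$.

**LEMMA 3.2.** *The functional (3.1) is strongly convex on $\tilde Q$, and there is $L_Q>0$ such that*

$$J(u^+)\le J(w)+L_Q\|w-u\|^2\qquad\text{for all }u,w\in Q.\tag{3.2}$$

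*In particular, $J(u^+)\le J(u)$.*

*Proof.* Up to a constant, (3.1) equals

$$2\langle\mathcal G(x)-y^\delta,\mathcal G(z)\rangle+\|z\|_q^q+C_Q\|z-x\|^2.$$

The gradient of the first term has Lipschitz constant less than $2C_Q$, which gives strong convexity. Moreover, (3.1) lies between $J(\mathcal N_{p,q}(z))$ and $J(\mathcal N_{p,q}(z))+C_Q\|z-x\|^2$. Since $\mathcal N_{p,q}^{-1}$ is Lipschitz on $Q$, we obtain (3.2). □

New indices are selected at a point $v$ according to the weights

$$\mu_v(k)=\frac13\left(\frac1{k(k+1)}+\frac{|\partial_kf(v)|^2}{\|\nabla f(v)\|^2}+\frac{\|\mathcal F'(v)e_k\|^2}{\|\mathcal F'(v)\|_{HS}^2}\right),\qquad k\ge1.\tag{3.3}$$

A quotient with denominator $0$ or $\infty$ is read as $0$. Thus $\sum_k\mu_v(k)\le1$.

**DEFINITION 3.3.** *Each node of the search tree carries a box and a weight. The root has the box $\{0\}$ and the weight $1/2$. Consider a node of weight $\omega$ whose box has support $T$ and center $v$. It has one child for every finite nonempty $U\subset\mathbb N\setminus T$ and every choice of dyadic intervals $I_k$, $k\in U$. The box of the child is obtained by adjoining these intervals, and its weight is*

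$$\omega\,|U|!\prod_{k\in U}\frac{\mu_v(k)\,\pi(I_k)}3.\tag{3.4}$$

Since $j!\sum_{|U|=j}\prod_{k\in U}\mu_v(k)\le1$, the children have total weight at most $\omega\sum_{j\ge1}3^{-j}=\omega/2$. Hence the whole tree has weight at most one.

**ALGORITHM 3.4.** At stage $n=2,3,\dots$ proceed as follows.

- Activate all nodes of weight $\omega\ge1/n$.
- On the box of each active node, continue the surrogate iteration, started at the center, until $\lfloor n\omega\rfloor$ steps have been made.
- Let $\mathcal L_n$ be the set of current iterates, and let $u^n$ minimize $J$ over $\mathcal L_n$.

Up to stage $n$, at most $n$ nodes are activated and at most $n$ surrogate steps are made in total. The weight (3.4) is at most $\mu_v(k)\pi(I_k)$ for each $k\in U$. Thus only the finitely many pairs $(k,I)$ with $\mu_v(k)\pi(I)\ge1/n$ have to be considered at a node, and they are found by thresholding. By Lemma 3.2, $J(u^n)$ is nonincreasing and

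$$J(u^n)\le J(v)\qquad\text{for the center }v\text{ of every active node.}\tag{3.5}$$

If there are several global minimizers, $u^n$ might alternate between them. We therefore define a second output $z^n$ that resolves such ties. Enumerate as $D_1,D_2,\dots$ the closed balls in $\ell_2$ with positive rational radii and finitely supported rational centers. Put $\varepsilon_n=1/\log n$ and start with the list

$$\{v\in\mathcal L_n:\ J(v)\le J(u^n)+\varepsilon_n\}.$$

For $i=1,\dots,n$ in turn, test whether the list contains a point within distance $\varepsilon_n$ of $D_i$. If so, retain only such points. Otherwise leave the list unchanged. Let $z^n$ be any point of the final list.

## 4. Properties of the branching weights.

In this section $w$, $S$, and $s$ are as in Lemma 2.1, and all constants depend only on $p$ and $\tau$. We fix $0<\varepsilon\le1$ and put

$$\Gamma(\varepsilon)=\varepsilon^{-1/2}\log^2(e/\varepsilon)\ge1.$$

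Our aim is to find a node of large weight whose center is nearly as good as $w$. We begin by enclosing $w$ in a box.

**LEMMA 4.1.** *There are dyadic intervals $I_k\ni w_k$, $k\in S$, with*

$$\pi(I_k)\ge\frac{c}{\Gamma(\varepsilon)|w_k|^5}\tag{4.1}$$

*such that every point $w'$ of the corresponding box lies in $B$ and satisfies*

$$\tau\|w'-w\|^2\le\varepsilon f(w),\qquad J_\tau(w')\le J_\tau(w)+\varepsilon f(w)\le2E.\tag{4.2}$$

*Proof.* Put $h_k=p\sqrt\varepsilon\,|w_k|^{p-1}/(2\tau^{3/2})$. Let $2^j\le|w_k|<2^{j+1}$, and let $l\ge0$ be minimal with $2^{j-l}\le h_k$. Choose $I_k\ni w_k$ with these parameters. Then $2^l\le\max\{1,2|w_k|/h_k\}$. As $|w_k|\ge\theta$, we get

$$2^{|j|}\le c|w_k|,\qquad2^l\le c\,\varepsilon^{-1/2}|w_k|^2,\qquad l+2\le c|w_k|\log(e/\varepsilon),$$

which gives (4.1). Since $|w_k'|\le2|w_k|$, we have $w'\in B$. Finally, $\tau\sum_kh_k^2\le\varepsilon f(w)$ by (2.2), and (2.3) completes the proof. □

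For $T\subseteq S$, let $Q_T$ be the box with the intervals $I_k$, $k\in T$, and let $v_T\in B$ be its center.

**DEFINITION 4.2.** *Let $\beta\ge1$. A set $T\subseteq S$ is $\beta$-productive if $T\ne S$ and*

$$\sum_{k\in S\setminus T}\sqrt{\mu_{v_T}(k)}\,|w_k|\ge\frac{|S\setminus T|}{\beta\sqrt E}.$$

The following estimate does not depend on where $S$ lies in $\mathbb N$.

**PROPOSITION 4.3.** *For every $\beta\ge1$ there are a set $T\subseteq S$ that is not $\beta$-productive and a node with box $Q_T$ whose weight is at least*

$$\big(\beta^2\Gamma(\varepsilon)\big)^{-s}(2+E/s)^{-cs}.$$

*Proof.* We descend from the root. Suppose that the current box is $Q_T$ with a $\beta$-productive set $T$, and put $m=|S\setminus T|$. Arrange the numbers $\sqrt{\mu_{v_T}(k)}|w_k|$, $k\in S\setminus T$, as $a_1\ge\dots\ge a_m$. For some $j$ we have

$$ja_j^2\ge\frac m{4\beta^2E},$$

since otherwise $\sum_{i\le m}i^{-1/2}\le2\sqrt m$ would give $\sum_ia_i<m/(\beta\sqrt E)$.

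Let $U$ consist of the indices belonging to $a_1,\dots,a_j$, and pass to the child with box $Q_{T\cup U}$. By (3.4), (4.1), and $j!\ge(j/e)^j$, the weight is multiplied by at least

$$\prod_{k\in U}\frac{ja_j^2\,\pi(I_k)}{3e\,w_k^2}\ \ge\ \prod_{k\in U}\frac{c_0\,m}{\beta^2\Gamma(\varepsilon)E\,|w_k|^7}.\tag{4.3}$$

We may take $c_0\le\theta^{7+p}$. By (2.2), each factor on the right is then at most one, for all $k\in S$ and $m\le s$.

The descent ends at a set that is not $\beta$-productive. The $i$th index added on the way contributes a factor in (4.3) with $m\ge s-i+1$. If some indices of $S$ are never added, we include their factors too, with the remaining values of $s-i+1$ in place of $m$. This only decreases the product. The final weight is therefore at least

$$\frac{s!}2\left(\frac{c_0}{\beta^2\Gamma(\varepsilon)E}\right)^s\prod_{k\in S}|w_k|^{-7}.$$

The inequality of arithmetic and geometric means and $R(w)\le E$ give $\prod_{k\in S}|w_k|\le(E/s)^{s/p}$. Hence the weight is at least

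$$\frac12\left(\frac{c_0}{e\beta^2\Gamma(\varepsilon)}\right)^s\Big(\frac sE\Big)^{(1+7/p)s},$$

and the assertion follows. □

It remains to show that the descent can only end at a good point. This is where the nonlinearity enters. We use (1.4) as a substitute for convexity of $f$; for related conditions see [12].

**PROPOSITION 4.4.** *Assume one of the following:*

1. *(1.4) holds, $\tau=1/(1-\eta^2)$, and $\beta=12\tau\theta^{-p}$;*
2. *(1.5) and (1.6) hold, $\tau=1$, and $\beta=12KH\theta^{-p}$.*

*If $T\subsetneq S$ is not $\beta$-productive, then*

$$J(v_T)\le J_\tau(w)+\varepsilon f(w)-\theta^p/2.\tag{4.4}$$

*Proof.* Write $v=v_T$, $m=|S\setminus T|\ge1$, and

$$w'=v+\sum_{k\in S\setminus T}w_ke_k\in Q_S,\qquad\Delta=f(v)-\tau f(w').$$

By (2.2) and (4.2),

$$J(v)=J_\tau(w')+\Delta-\sum_{k\in S\setminus T}|w_k|^p\le J_\tau(w)+\varepsilon f(w)+\Delta-\theta^pm.$$

It thus suffices to show that $\Delta\ge\theta^pm/2$ makes $T$ productive. Assume this inequality. We have $f(v)\le\Delta+2E$ by (4.2). Since $t\mapsto t/\sqrt{t+2E}$ increases for $t\ge0$ and $\theta^pm\le E$,

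$$\frac{\Delta}{2\sqrt{f(v)}}\ge\frac{\theta^pm}{4\sqrt{3E}}.\tag{4.5}$$

Let $\Sigma$ denote the sum in Definition 4.2, and put $d=\mathcal F(w')-\mathcal F(v)$.

In the first case, (1.4) yields

$$\begin{aligned}f(w')&=f(v)+2\langle\mathcal F(v)-y^\delta,d\rangle+\|d\|^2\\&\ge f(v)+\langle\nabla f(v),w'-v\rangle-2\eta\sqrt{f(v)}\,\|d\|+\|d\|^2\\&\ge(1-\eta^2)f(v)+\langle\nabla f(v),w'-v\rangle.\end{aligned}$$

With the second term of (3.3) and with (2.1), we conclude that

$$\frac\Delta\tau\le\sum_{k\in S\setminus T}|\partial_kf(v)|\,|w_k|\le2\sqrt{3f(v)}\ \Sigma.$$

In the second case, (1.5), (1.6), and the third term of (3.3) give

$$\frac\Delta{2\sqrt{f(v)}}\le\sqrt{f(v)}-\sqrt{f(w')}\le\|d\|\le K\sum_{k\in S\setminus T}\|\mathcal F'(v)e_k\|\,|w_k|\le\sqrt3\,KH\,\Sigma.$$

In both cases (4.5) implies $\Sigma\ge m/(\beta\sqrt E)$. □

## 5. Global minimization by surrogate functionals.

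We are now in a position to prove the main theorem. It is stated for the original problem, with the iterates scaled back.

**THEOREM 5.1.** *Let $0<p<1$, $1<q\le2$, $\alpha>0$, and $0<\varepsilon\le1$. Let $\mathcal F$ satisfy (1.1), and let $u^n,z^n$, $n\ge2$, be the outputs defined in Section 3.*

*(a) If $\mathcal F$ is weakly sequentially closed, then $J(u^n)\to\min J$, and the whole sequence $z^n$ converges in $\ell_p$ to a global minimizer of $J$. If the minimizer is unique, $u^n$ converges to it as well.*

*Suppose in addition to weak closedness that, for some global minimizer $u^*$ with support $S\ne\emptyset$, the restriction of $J$ to $\mathbb R^S$ is $C^2$ near $u^*$ with a positive definite Hessian at $u^*$. Then $J(u^n)-\min J=O(\varrho^n)$ for some $\varrho<1$.*

*(b) Let (1.4) hold with $0<\eta<1$, and put $\tau=1/(1-\eta^2)$. There is $c=c(p,\eta)$ such that*

$$J(u^n)\le(1+\varepsilon)\inf J_\tau\qquad\text{for }n\ge(2/\varepsilon)^{cE},\tag{5.1}$$

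$$J(u^n)\le\inf J_\tau\le\frac{\inf J}{1-\eta^2}\qquad\text{for }n\ge(2+E)^{cE}.\tag{5.2}$$

*(c) Let (1.5) and (1.6) hold, and let $J$ have a global minimizer with $s\ge1$ nonzero entries. There is $c=c(p)$ such that $s\le cE$ and*

$$J(u^n)\le(1+\varepsilon)\min J\qquad\text{for }n\ge\left(\frac{K^2H^2\log^2(e/\varepsilon)}{\sqrt\varepsilon}\right)^s\Big(2+\frac Es\Big)^{cs}.\tag{5.3}$$

The case $s=0$ needs no estimate, because the root is always active.

*Proof.* (a) By Lemma 2.2, the set $\mathcal M$ of global minimizers is nonempty and compact in $\ell_2$. We first show that for each $u^*\in\mathcal M$ and all large $n$ there is $v^n\in\mathcal L_n$ with

$$\|v^n-u^*\|\le\varepsilon_n,\qquad J(v^n)\le\min J+\varepsilon_n.\tag{5.4}$$

For $u^*=0$ we use the root. Otherwise, Lemma 2.1 with $\tau=1$ shows that $u^*$ has a finite number $s$ of nonzero entries. For every $l$, the root has a child whose box contains $u^*$ and consists of $s$ intervals of level $l$. This box lies in $B$ and has diameter at most $2^{-l}\|u^*\|$. By the first term of (3.3), the weight of the child is at least $c(u^*)4^{-ls}$.

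Take the largest $l$ for which this lower bound is at least $1/n$. The current iterate $v^n$ of that child satisfies $\|v^n-u^*\|=O(n^{-1/(2s)})$, and $J(v^n)-\min J=O(n^{-1/s})$ by (2.3). This proves (5.4). In particular, $u^n$ and $z^n$ are minimizing sequences, and Lemma 2.2 settles the case of a unique minimizer.

We turn to $z^n$. Put $\mathcal M_0=\mathcal M$. Call $i$ *accepted* if $\mathcal M_{i-1}\cap D_i\neq\emptyset$, and in this case put $\mathcal M_i=\mathcal M_{i-1}\cap D_i$. Otherwise put $\mathcal M_i=\mathcal M_{i-1}$. The intersection of all $\mathcal M_i$ is nonempty by compactness. It is a single point $u^*$: if it contained two points, a ball containing just one of them would be accepted and would remove the other.

We claim that, for each $i$ and all large $n$, the $i$th test in the definition of $z^n$ succeeds exactly when $i$ is accepted. Suppose this is true for all smaller indices. Since $u^*$ lies in every accepted ball, the point $v^n$ from (5.4) is then still on the list before the $i$th test, for large $n$.

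If $i$ is accepted, $v^n$ makes the test succeed. Conversely, let the test succeed for infinitely many $n$. The points that pass it form a minimizing sequence. Their distances to $D_i$ and to all earlier accepted balls tend to zero. Lemma 2.2 provides a cluster point in $\mathcal M_{i-1}\cap D_i$, so $i$ is accepted. This proves the claim.

Every cluster point of $z^n$ therefore lies in all $\mathcal M_i$. By Lemma 2.2, $z^n\to u^*$ in $\ell_p$.

Finally, let $u^*$ be a minimizer with a positive definite Hessian. Choose a child of the root with a box $Q\ni u^*$ so small that $J$ is strongly convex on $Q$. Then $J(u)-\min J\ge\kappa\|u-u^*\|^2$ on $Q$ for some $\kappa>0$. As in [16], we insert $w=u+t(u^*-u)$ into (3.2). With $t=\min\{1,\kappa/(2L_Q)\}$ this gives

$$J(u^+)-\min J\le(1-t/2)\,(J(u)-\min J).$$

The node has a weight $\omega>0$ and has made $\lfloor n\omega\rfloor$ steps at stage $n$. The geometric rate follows.

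(b) If $\inf J_\tau\ge E$, both estimates follow from $J(u^n)\le J(0)=E$. Assume $\inf J_\tau<E$, and let $w$ minimize $J_\tau$ over $\operatorname{span}\{e_1,\dots,e_N\}$. These minimal values tend to $\inf J_\tau$ as $N\to\infty$, as one sees by truncating elements of $\ell_p$. For large $N$ we have $J_\tau(w)<E\le J_\tau(0)$, so Lemma 2.1 applies.

Take the node of Proposition 4.3 with $\beta=12\tau\theta^{-p}$. It is active as soon as

$$n\ge\Gamma(\varepsilon)^s(2+E/s)^{cs}.\tag{5.5}$$

Its center satisfies

$$J(v_T)\le J_\tau(w)+\varepsilon f(w)\le(1+\varepsilon)J_\tau(w).\tag{5.6}$$

This follows from (4.4) if $T\ne S$, and from (4.2) if $T=S$. Moreover,

$$s\le\theta^{-p}E,\qquad\Gamma(\varepsilon)\le c/\varepsilon,\qquad(2+E/s)^s\le2^se^{E/2}.$$

Hence the right-hand side of (5.5) is at most $(2/\varepsilon)^{cE}$, independently of $N$. We apply (3.5) and let $N\to\infty$ to obtain (5.1).

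For (5.2) we repeat the argument with

$$\varepsilon=\min\Big\{\frac{\theta^p}{2E},\ \frac{\tau-1}4,\ \frac14\Big\}.$$

If $T\ne S$, then (4.4) gives $J(v_T)\le J_\tau(w)$. If $T=S$, then $\|v_S-w\|\le\frac12\sqrt{f(w)}$ by (4.2). Since $\mathcal F$ is $1$-Lipschitz on $B$, we get $f(v_S)\ge f(w)/4$. Consequently,

$$J(v_S)=J_\tau(v_S)-(\tau-1)f(v_S)\le J_\tau(w)+\Big(\varepsilon-\frac{\tau-1}4\Big)f(w)\le J_\tau(w).$$

For this $\varepsilon$, the right-hand side of (5.5) is at most $(2+E)^{cE}$. Letting $N\to\infty$ and noting that $J_\tau\le\tau J$ proves (5.2).

(c) Apply Lemma 2.1 with $\tau=1$ to the given minimizer $w$, and Proposition 4.3 with $\beta=12KH\theta^{-p}$. The resulting node is active for $n$ as in (5.3). Its center satisfies (5.6), by (4.2) and the second case of Proposition 4.4. Now use (3.5). □

**REMARK 5.2.** If $\mathcal F(u^\dagger)=y$ and $\|y-y^\delta\|\le\delta$, then (5.2) gives

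$$\|\mathcal F(u^n)-y^\delta\|^2+\alpha R(u^n)\le\frac{\delta^2}{1-\eta^2}+\alpha R(u^\dagger).$$

Up to the factor in front of $\delta^2$, this is the inequality from which the regularization theory for exact minimizers starts. Here it holds after a number of steps that is bounded in advance.

Stronger ill-posedness reduces the effort, because it forces the minimizers to have small support. Let $\sigma_1\ge\sigma_2\ge\dots$ denote singular values.

**COROLLARY 5.3.** *Let $\mathcal F$ be weakly sequentially closed and satisfy (1.1) and (1.5), and let $0<\varepsilon\le1$. Then $J(u^n)\le(1+\varepsilon)\min J$ in each of the following cases:*

1. *$\mathcal F'(u)$ has rank at most $m$ for all $u\in B$, where $m\ge1$, and $n\ge\big(Km(2+E)/\varepsilon\big)^{cm}$ with $c=c(p)$;*
2. *$\sigma_j(\mathcal F'(u))\le CMe^{-aj}$ for all $u\in B$ and all $j$, where $a>0$, and $n\ge\big((2+E)/\varepsilon\big)^{c\log(2+E)}$ with $c=c(p,K,C,a)$.*

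*Proof.* We may assume that there is a global minimizer $w\ne0$. Let $S$ be its support, $s=|S|$, and $\sigma=\sigma_s(\mathcal F'(w))$. By the min-max principle, there is $h\neq0$ supported in $S$ with $\|\mathcal F'(w)h\|\le\sigma\|h\|$. Normalize it by $\max_{k\in S}|h_k/w_k|=1$. Then $\|h\|\le E^{1/p}$ and $w\pm h\in B$. By (1.5),

$$\|\mathcal F(w\pm h)-\mathcal F(w)\|\le d:=K\sigma E^{1/p}.$$

By concavity, each index contributes at most $0$ to $R(w+h)+R(w-h)-2R(w)$. An index with $|h_k|=|w_k|$ contributes at most $-(2-2^p)\theta^p$. Therefore

$$0\le J(w+h)+J(w-h)-2J(w)\le4\sqrt E\,d+2d^2-(2-2^p)\theta^p.$$

As $E\ge\theta^p$, it follows that $d\ge c/\sqrt E$, that is,

$$\sigma\ge c\,K^{-1}E^{-1/2-1/p}.$$

In the first case this gives $s\le m$, and (1.6) holds with $H=\sqrt m$. In the second case it gives $s\le c\log(2+E)$, and (1.6) holds with $H=H(C,a)$. Both assertions now follow from (5.3). □

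## 6. Optimality of the bounds.

By a *method with $n$ evaluations* we mean a deterministic procedure that evaluates $\mathcal F$ and the entire operator $\mathcal F'$ at up to $n$ adaptively chosen points of $\ell_2$ and then returns a point $\hat u$. It may know $p$, $\alpha$, $y^\delta$, and the constants $M,\eta,K,H$. It *achieves the ratio* $r$ on a family of problems if $J(\hat u)\le r\inf J$ for each of them.

The proofs of Theorem 5.1(b) and (c) use the surrogate steps only through (3.5). The same bounds therefore hold for the best active center, which is found with $n$ evaluations. In this sense they are comparable with the following lower bounds.

**PROPOSITION 6.1.** *Let $0<p<1$ and $0<\eta<1$. In each statement below, the family consists of weakly closed operators satisfying (1.1) and (1.4), with $\alpha=1$ and common $y^\delta$ and $M$.*

*(a) For every $1\le r<1/(1-\eta^2)$ there is a family with common $E$ on which no method with finitely many evaluations achieves the ratio $r$.*

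*(b) There are $\eta_0,c_1,c_2>0$, depending only on $p$, with the following property. For $\eta\le\eta_0$ and every $m\in\mathbb N$, there is a family with $E\le c_2m$ on which the ratio $1+c_1\eta$ requires at least $e^{m/8}-1$ evaluations.*

*(c) For every $s\in\mathbb N$ there is a family with common $E$ whose derivatives have rank $s$ and whose global minimizers have $s$ nonzero entries, on which the ratio $1+\varepsilon$ requires at least $c\,\varepsilon^{-s/2}$ evaluations for all small $\varepsilon$. Here $c=c(p,\eta,s)>0$.*

*Proof.* We use the classical device of hiding a perturbation from the method [15]. Run the method on a reference operator $\mathcal F_0$, which we include in the family. Suppose that another member agrees with $\mathcal F_0$, in value and derivative, at the evaluation points and at $\hat u$. Then it produces the same output with the same functional value. We denote the functionals by $J^0,J^k,J^z$, according to the operator.

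(a) Choose $0<\kappa<\eta/\sqrt{1-\eta^2}$ with $1+\kappa^2>r$. Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ near $+\infty$, and $\chi'\le\eta/(4\kappa)$. Define $\varphi$ by

$$\varphi(0)=0,\qquad\varphi'(t)=\kappa\,\chi(\log|t|).$$

Then $\varphi=0$ on $[-1,1]$, and $\varphi(t)=\kappa t+O(1)$ as $t\to\infty$.

Let $a\neq b$, and let $\xi=(\varphi(b)-\varphi(a))/(b-a)\in[0,\kappa]$. We claim that

$$|\xi-\varphi'(a)|\le\eta\sqrt{1+\xi^2}.\tag{6.1}$$

If $\xi\ge\varphi'(a)$, this follows from $\xi\le\eta/\sqrt{1-\eta^2}$. Otherwise $a\ne0$, and we use

$$\varphi'(a)-\varphi'(t)\le\frac\eta4\log^+\frac{|a|}{|t|}.$$

The mean of $\log^+(|a|/|t|)$ between $a$ and $b$ is at most $4$. Indeed, if $|b-a|\le|a|/2$, the integrand is at most $\log2$. If $|b-a|>|a|/2$, we use that its integral over $\mathbb R$ equals $2|a|$. Thus $\varphi'(a)-\xi\le\eta$, and (6.1) is proved.

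With $Y=\ell_2\times\mathbb R$, put

$$\mathcal F_0(u)=(u,0),\qquad\mathcal F_k(u)=(u,\varphi(u_k)),\qquad y^\delta=(0,\Lambda).$$

These operators are weakly continuous, and by (6.1) they satisfy (1.4) on all of $\ell_2$. By symmetry they admit common values of $M$ and $E$. We have $J^0\ge\Lambda^2$, whereas for $t=\kappa\Lambda/(1+\kappa^2)$,

$$J^k(te_k)=\frac{\Lambda^2}{1+\kappa^2}+o(\Lambda^2)\qquad(\Lambda\to\infty).$$

Fix $\Lambda$ so large that $r\inf J^k<\Lambda^2$. For large $k$, the finitely many evaluation points and the output all satisfy $|u_k|<1$. For such $k$ we obtain $J^k(\hat u)=J^0(\hat u)\ge\Lambda^2>r\inf J^k$.

(b) Fix a smooth function $\zeta:\mathbb R\to[0,\frac12]$ with support in $(-1,1)$, with $\zeta=\frac12$ near $0$, and with $|\zeta'|\le1$. Put

$$t_*=(1-p)^{1/(2-p)},\qquad y_*=(t_*+t_*^{p-1})/2>t_*.$$

Since $t_*$ minimizes $t+t^{p-1}$ on $(0,\infty)$, the function $(t-y_*)^2+|t|^p$ attains its minimum $y_*^2$ at $0$ and at $t_*$. Let $\mathcal F_0=P_m:\ell_2\to\mathbb R^m$ be the projection onto the first $m$ coordinates, and let $y^\delta=(y_*,\dots,y_*)$. Then $\min J^0=my_*^2$, and every $z\in\{0,t_*\}^m$ is a minimizer.

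By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most the fraction $e^{-m/8}$ of this cube. A greedy selection (the Gilbert–Varshamov argument) therefore gives a subset $Z$ with $|Z|\ge e^{m/8}$ and mutual Hamming distances at least $m/4$. The open Euclidean balls of radius $\rho=t_*\sqrt m/4$ about its points are disjoint. For $z\in Z$ put

$$\mathcal F_z(u)=P_mu+\frac{\eta\rho}3\,\zeta\Big(\frac{\|P_mu-z\|}\rho\Big)\frac{y^\delta-z}{\|y^\delta-z\|}.$$

The perturbation is $\eta/3$-Lipschitz in $P_mu$. Hence the left-hand side of (1.4) is at most $\frac23\eta\|P_m(w-u)\|$, while $\|\mathcal F_z(w)-\mathcal F_z(u)\|\ge\frac23\|P_m(w-u)\|$. This proves (1.4).

The second derivative of $\mathcal F_z$ is $O(1/\rho)$, and the residual is $O(\rho)$ wherever that derivative is nonzero. Thus $M$ can be chosen depending only on $p$, and $E\le c_2m$.

At $z$, the perturbation shortens the residual, whose length was at least $(y_*-t_*)\sqrt m$, by $\eta\rho/6$. Here $\eta_0$ is chosen so that $\eta\rho/6\le(y_*-t_*)\sqrt m$. It follows that

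$$J^z(z)\le my_*^2-\frac{\eta\rho}6(y_*-t_*)\sqrt m=(1-c_1\eta)\,my_*^2$$

with $c_1=c_1(p)>0$. If $n+1<|Z|$, one of the balls contains none of the projected evaluation points and does not contain $P_m\hat u$. For its center $z$,

$$J^z(\hat u)\ge my_*^2>(1+c_1\eta)\inf J^z.$$

(c) Write $x=P_su$. Choose $\chi\in C_c^\infty((0,\infty)^s)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,2]^s$. For $N\in\mathbb N$, divide $[1,2]^s$ into $N^s$ equal cubes with centers $z$, and put

$$\psi_0(x)=-\chi(x)\big(\|x\|^2+R(x)+1\big),\qquad\psi_z(x)=\psi_0(x)-N^{-2}\zeta(2N\|x-z\|).$$

These functions are bounded in $C^2$, uniformly in $N$ and $z$. Let $y^\delta=0$ and

$$\mathcal F_z(u)=\Big(x,\sqrt{\Lambda^2+\psi_z(x)}\Big),$$

and define $\mathcal F_0$ in the same way. Fix $\Lambda$ so large that $\Lambda^2+\psi_z\ge1$ and the last component is $\eta/2$-Lipschitz, for $\mathcal F_0$ and for all $N$ and $z$. Then (1.4) holds, the derivatives have rank $s$, and the operators admit common values of $M$ and $E$.

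We have $J^0\ge\Lambda^2-1$, with equality on $[1,2]^s$, and $J^z(z)=\Lambda^2-1-N^{-2}/2$. All minimizers lie in $(0,\infty)^s\times\{0\}$, so they have $s$ nonzero entries.

For fixed $N$, the perturbations have disjoint supports. If $n+1<N^s$, there is consequently a center $z$ with $J^z(\hat u)\ge\Lambda^2-1$. The ratio $1+\varepsilon$ then fails whenever $2\varepsilon\Lambda^2N^2<1$. Taking the largest such $N$ proves the assertion. □

Part (a) shows that the factor in (5.2) cannot be lowered, whatever number of evaluations is allowed. Since (1.4) implies (1.5), it also shows that (1.6) cannot simply be omitted from Theorem 5.1(c).

For small $\eta$ and small fixed $\varepsilon$ we have $(1+\varepsilon)/(1-\eta^2)\le1+c_1\eta$. In this range, part (b) shows that the growth $e^{cE}$ in (5.1) is optimal up to the value of $c$. Part (c) shows that the power $\varepsilon^{-s/2}$ in (5.3) is optimal. We do not know whether $(2+E)^{cE}$ in (5.2) can be replaced by $e^{cE}$.
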